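\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}

\title{Compressing the History of External Events in Reinforcement Learning:\\
Optimal Memory, an Algorithm, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

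\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many bits an agent must store to act near-optimally in a
finite Markov decision process perturbed by non-Markovian external events.
Suppose that an event of age $k$ changes the transition kernel and the law of
the next event by $O(k^{-\alpha})$ in total variation, where $\alpha>1$. The
known solution keeps the last $\epsilon^{-1/(\alpha-1)}$ events. We prove that,
up to logarithmic factors, the minimax memory for average loss $\epsilon$ is
$\epsilon^{-\theta(\alpha)}$ bits, where
\[
\theta(\alpha)=\max\left\{\frac{2}{2\alpha-1},\
\frac{\alpha(2-\alpha)}{\alpha-1}\right\}.
\]
Recurrent compression therefore beats every sliding window by a polynomial
factor for every $\alpha$, and the optimal exponent changes form at
$\alpha\approx1.657$. The upper bound needs no stationarity, mixing or
positivity. It is attained by an encoder that is built from the law of the
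events alone and serves every control problem driven by those events. The
encoder repeatedly replaces parts of the past by compressible random
substitutes, and an information inequality keeps the resulting errors from
compounding. The lower bounds hold for all recurrent agents, including those
constrained only by an information bottleneck.
\end{abstract}

\section{Introduction}

The state of a Markov Decision Process (MDP) is all that a Reinforcement
Learning (RL) agent has to remember. This is no longer so when the dynamics are
disturbed by external events whose effects linger. A grid operator is still
affected by faults that occurred hours ago, and a market maker by orders that
arrived thousands of trades ago. The events themselves are often far from
Markovian, since each one changes the odds of later ones.

\citet{AED} proposed a general model for this situation. Its main assumption is
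that one event of age $k$ moves the transition kernel by at most $M_k$, and the
law of the next event by at most $N_k$, in total variation. They showed that a
policy using the last $T$ events loses $O(\sum_{k>T}(M_k+N_k))$. For slowly
decaying influence this window is very long. They therefore suggested
compressing the history into a representation derived from the events alone, by
a recurrent network or an information bottleneck, and left the theory of such
representations open.

Two questions come before any choice of architecture or training method. Does
decaying influence, with no further structure, make the history compressible?
If so, by how much? Compression is known to be possible for structured
processes, such as Hawkes processes and hidden Markov models
\citep{BMY,APZ,FM}. The general model has no latent state or linear filter to
exploit. It also allows $\sum_kN_k>1$, so there is no contraction to damp the
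errors made by earlier rounds of compression.

In this paper, we answer both questions for polynomially decaying influence.
We consider finite state, action and mark spaces and a known model, and we
measure the loss on average along the trajectory. The resource that we count is
the number of bits carried from one time step to the next.

\medskip\noindent
\textbf{Contributions.}\\
\textbf{(1)} For $M_k,N_k=O(k^{-\alpha})$, we identify the minimax memory as
$\widetilde\Theta(\epsilon^{-\theta(\alpha)})$ for every $\alpha>1$. Under the
same criterion, windows need $\Theta(\epsilon^{-1/(\alpha-1)})$ events.\\
\textbf{(2)} We give a recursive encoder that attains this bound. It does not
use the rewards or the transition kernel. It outputs a substitute history, on
which the optimal full-history policy can be run unchanged.\\
\textbf{(3)} We prove matching lower bounds. For small $\alpha$, the
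obstruction is that an event process with weak individual influences can still
write error-correcting codes into its own history.\\
\textbf{(4)} We extend the result to event processes that forget faster than
the MDP does. If $M_k=O(k^{-\alpha})$ and $N_k=O(k^{-\beta})$ with
$\alpha\le\beta\le1.657$, then the optimal replacement for a window of length
$T$ is a summary of the events of size $\widetilde\Theta(T^{\beta(2-\beta)})$.

\section{Preliminaries and Notation}

We write $\Ent$, $\I$ and $\D$ for entropy, mutual information and relative
entropy, all in nats. The notation $\widetilde\Theta$ hides powers of
$\log(1/\epsilon)$. Three standard inequalities are used throughout.

First, if $p,p',r$ are distributions on a finite set and $r\ge\zeta$ pointwise,
with $\zeta\le1/2$, then
\begin{equation}\label{eq:hell}
\D(p\|r)\le C\log(1/\zeta)\,\bigl(\D(p\|p')+\TV(p',r)\bigr)
\end{equation}
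for an absolute constant $C$. Indeed,
$y\log y-y+1\le C\log(1/\zeta)(\sqrt y-1)^2$ on $[0,1/\zeta]$, so
$\D(p\|r)\le C\log(1/\zeta)\|\sqrt p-\sqrt r\|_2^2$. Now use the triangle
inequality with $\|\sqrt p-\sqrt{p'}\|_2^2\le\D(p\|p')$ and
$\|\sqrt{p'}-\sqrt r\|_2^2\le2\TV(p',r)$.

Second, if $\log\E_\nu e^{u(F-\E_\nu F)}\le vu^2/2$ for all real $u$, then the
Donsker--Varadhan formula gives, for every distribution $p$,
\begin{equation}\label{eq:dv}
|\E_pF-\E_\nu F|\le\sqrt{2v\,\D(p\|\nu)}.
\end{equation}

Third, let $z$ be uniform on $\{\pm1\}^n$, and let $c\in\R^n$ be a function of
a random variable $O$ with $\|c\|_2\le\rho$. Applying \eqref{eq:dv} to the law
of $z$ given $O$, as in \citet{RZ}, yields
\begin{equation}\label{eq:select}
\E\langle c,z\rangle\le\rho\sqrt{2\,\I(z;O)}.
\end{equation}

\section{Bounded-Memory Agents under External Influence}

We use the model of \citet{AED} with finite spaces. Events $X_1,X_2,\dots$ take
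values in a set of marks $\X$. At time $t$ the event history is the word
$x=X_{1:t}$, and the event at time $i$ has \emph{age} $t-i+1$. The agent is in
state $s_t\in\cS$ and chooses $a_t\in\A$. Then
$s_{t+1}\sim Q_x(\cdot|s_t,a_t)$ and $X_{t+1}\sim g(\cdot|x)$ are drawn
independently, and the reward is $r_t=r(s_t,a_t,s_{t+1})\in[0,1]$. Histories
carry their time stamps, so the kernels may depend on $t$.

Fix $\gamma\in(0,1)$, $C_0\ge1$ and $1<\alpha\le\beta$. We assume the
following.

\smallskip\noindent
\textbf{(A1)} The sets $\cS,\A,\X$ are fixed and finite, each with at least two
elements. The mark $0\in\X$ stands for no event.

\noindent
\textbf{(A2)} If $x$ and $x'$ differ only in the event of age $k$, then
$\TV(Q_x(\cdot|s,a),Q_{x'}(\cdot|s,a))\le M_k:=C_0k^{-\alpha}$ for all $s,a$.

\noindent
\textbf{(A3)} For such $x$ and $x'$, we also have
$\TV(g(\cdot|x),g(\cdot|x'))\le N_k:=C_0k^{-\beta}$.

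\smallskip
A \emph{$B$-bit agent} keeps a memory $Z_t\in\{0,1\}^B$ and acts by
\[
Z_t=\Phi_t(Z_{t-1},X_t,s_{t-1},s_t,R),\qquad a_t=\pi_t(Z_t,s_t,R).
\]
Here $R$ is a random seed independent of the environment, and the maps
$\Phi_t,\pi_t$ are arbitrary and may depend on the model. The memory is an
\emph{event memory} if $\Phi_t$ ignores the states. A \emph{window} of length
$n$ is the event memory that holds the last $n$ events.

Let $V^*(s,x)$ and $U^*(s,a,x)$ be the optimal discounted value and action
value when the whole history $x$ is available. The \emph{loss} of an agent is
\[
\mathcal L=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n
\E\Bigl[V^*(s_t,X_{1:t})-\sum_{h\ge0}\gamma^hr_{t+h}\Bigr].
\]
Put $\gap_t=V^*(s_t,X_{1:t})-U^*(s_t,a_t,X_{1:t})\ge0$. By the Bellman
equation, the $t$-th summand above equals $\sum_h\gamma^h\E\,\gap_{t+h}$. Since
the gaps are bounded,
\begin{equation}\label{eq:gap}
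\mathcal L=\frac1{1-\gamma}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\,\gap_t.
\end{equation}

\section{Guarantees on the Optimal Memory Size}

Let $B^*(\epsilon)$ be the least $B$ such that every instance of
\textbf{(A1--A3)} has a $B$-bit agent with loss at most $\epsilon$. Define
$B^*_{\mathrm{ev}}(\epsilon)$ in the same way for event memories, and
$T^*(\epsilon)$ for the length of windows. Recall that
\[
\theta(\alpha)=\max\left\{\frac{2}{2\alpha-1},\
\frac{\alpha(2-\alpha)}{\alpha-1}\right\}.
\]
The second term is the larger one exactly when $\alpha<\alpha_*$, where
$\alpha_*=1.6572\ldots$ is the real root of $2\alpha^3-5\alpha^2+4\alpha-2$.
Both terms are strictly smaller than $1/(\alpha-1)$.

\begin{theorem}\label{thm:main}
Let $\alpha=\beta>1$. As $\epsilon\to0$,
\[
B^*(\epsilon)=\widetilde\Theta\bigl(\epsilon^{-\theta(\alpha)}\bigr),\qquad
B^*_{\mathrm{ev}}(\epsilon)=\widetilde\Theta\bigl(\epsilon^{-\theta(\alpha)}\bigr),
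\qquad
T^*(\epsilon)=\Theta\bigl(\epsilon^{-1/(\alpha-1)}\bigr).
\]
\end{theorem}

For example, at $\alpha=3/2$ a window needs $\epsilon^{-2}$ events, whereas
about $\epsilon^{-3/2}$ bits are necessary and sufficient. The theorem also
supports the factorization proposed by \citet{AED}: a memory that never looks
at the states is minimax optimal up to logarithmic factors. We deduce it from
the next two results, which are proved in Sections~\ref{sec:alg}
and~\ref{sec:lower}. From now on, $C$ denotes constants that depend only on
$\alpha,\beta,C_0$ and $|\X|$.

\begin{theorem}\label{thm:upper}
Suppose that $\alpha=\beta$ or that $\beta\le2$. Let $\eta>0$ be sufficiently
small, and put $\lambda=\log(1/\eta)$. Every event process satisfying
\textbf{(A3)} has an event memory of $C\lambda^6\eta^{-\theta(\beta)}$ bits
with the following property. For every MDP satisfying \textbf{(A2)}, some agent
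using this memory has loss
\[
\mathcal L\le\frac{C|\cS|^2|\A|}{(1-\gamma)^3}\;\lambda^4\,
\eta^{(\alpha-1)/(\beta-1)}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $n$ and $T$, each of the
following holds in some instance of \textbf{(A1--A3)}.
\begin{enumerate}
\item[(1)] Every agent using a window of length at most $n$ has loss at least
$cn^{1-\alpha}$.
\item[(2)] If $n$ is a power of two, every agent with at most $n/8-2$ bits has
loss at least $cn^{1/2-\alpha}$.
\item[(3)] If $\beta<2$, every agent using an event memory of at most
$cT^{\beta(2-\beta)}/\log^{11}T$ bits has loss at least
$cT^{1-\alpha}/\log^6T$. If also $\alpha=\beta$, this holds for every agent
with that many bits.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:main}}
Theorem~\ref{thm:upper}, with $\eta$ a small multiple of
$\epsilon/\log^4(1/\epsilon)$, bounds $B^*\le B^*_{\mathrm{ev}}$ from above.
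Parts (2) and (3) of Theorem~\ref{thm:lower} bound $B^*$ from below, one for
each term of $\theta(\alpha)$. Part (1) bounds $T^*$ from below. The upper
bound on $T^*$ is that of \citet{AED}; it also follows by iterating
\eqref{eq:bellman} below. \hfill$\blacksquare$

\medskip
Combining Theorem~\ref{thm:upper} with part (3) in the same way gives a result
for unequal rates.

\begin{corollary}\label{cor:two}
If $1<\alpha\le\beta\le\alpha_*$, then
$B^*_{\mathrm{ev}}(\epsilon)=
\widetilde\Theta\bigl(\epsilon^{-\beta(2-\beta)/(\alpha-1)}\bigr)$.
\end{corollary}

\section{A History Resampling Algorithm}\label{sec:alg}

Throughout this section and Appendix~\ref{app:block}, we set
\[
b=\beta-1,\quad \bar b=\min\{b,1\},\quad B_0=\eta^{-\theta(\beta)},\quad
\Lambda=\lambda^3,\quad \omega_k=\sum_{j\ge k}N_j\le Ck^{-b}.
\]
Let $T$ be the least power of two with $T\ge\eta^{-1/\bar b}$. Then
$\log T\le C\lambda$, $\eta T\ge1$, and
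\begin{equation}\label{eq:omega}
\sum_{k\le L}\omega_k\le C\lambda L^{1-\bar b}\quad(L\le T),
\qquad\text{so that}\qquad \sum_{k\le T}\omega_k\le C\lambda\eta T.
\end{equation}

The basic operation replaces a block of events by a random substitute with a
short label. To state its guarantee, consider a block $x\in\X^\ell$, and say
that position $i$ has \emph{depth} $\ell-i+1$. A \emph{block test} is a finite
sequence $f=(f_0,f_1,\dots)$ of real functions on $\X^\ell$ such that changing
the symbol at depth $j$ changes $f_h$ by at most $N_{j+h}$. One may think of
$f_h$ as an entry of a kernel $h$ steps after the block ends. Put
\[
d_f(x,x')=\sum_h|f_h(x)-f_h(x')|.
\]
Call a law $\mu(x)=\prod_i\mu_i(x_i|x_{<i})$ on $\X^\ell$ \emph{regular} if
every $\mu_i$ is at least $\eta/|\X|$, and changing $x_{i'}$ moves
$\mu_i(\cdot|x_{<i})$ by at most $N_{i-i'}$ in total variation.

\begin{lemma}\label{lem:block}
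Let $\ell\le T$ be a power of two, let $\mu$ be regular, and let $q$ be any law
on $\X^\ell$. There is a mixture $q=\sum_yp_y\nu_y$ with at most
$\exp(C\lambda^5B_0)$ terms, and there are numbers $e_y\ge0$ with
\[
\sum_yp_ye_y\le C\Lambda\eta\ell+\frac4\Lambda\,\D(q\|\mu),
\]
such that for every $y$, every block test $f$ and every law $p$ on $\X^\ell$,
\begin{equation}\label{eq:block}
\E_{(x,x')\sim p\otimes\nu_y}\,d_f(x,x')\le e_y+\frac1\Lambda\,\D(p\|\nu_y).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:block}. The two divergences account for the
two difficulties of repeated compression. The block has been rewritten before,
so its law $q$ need not be regular. Moreover, later events were generated from
the true past, so conditioning on them tilts $\nu_y$ to some other law $p$.
Both effects enter with a coefficient of order $1/\Lambda$.

We divide time into epochs of length $T$ and clear the memory at the start of
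each. Fix an epoch and number its times $1,\dots,T$. For a word $x$ of length
at most $T$, let $\zero x$ be the history that has only zeros before the epoch
and continues with $x$. Define the smoothed kernel
\[
\bar g(\cdot|x)=(1-\eta)\,g(\cdot|\zero x)+\eta\,\mathrm{Unif}(\X).
\]
Let $\ell_t$ be the largest power of two that divides $t$.
Algorithm~\ref{alg} maintains a substitute history $\hat X^t\in\X^t$. All laws
are taken jointly over the events and the seed. They are determined inductively
by the event process, so the mixtures can be fixed in advance.

\begin{algorithm}[h]
\begin{algorithmic}
\State Let $\hat X^0$ be the empty word.
\For{$t=1,\dots,T$}
\State $//$ \texttt{Append}
\State Write $(\hat X^{t-1},X_t)=(P_t,A_t)$, where $A_t$ consists of the last
$\ell_t$ symbols.
\State $//$ \texttt{Label}
\State Let $q$ be the conditional law of $A_t$ given $P_t$.
\State Let $\mu$ be the law of $\ell_t$ symbols generated by $\bar g$ after
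$P_t$.
\State Take the mixture $q=\sum_yp_y\nu_y$ from Lemma~\ref{lem:block}.
\State Draw $Y_t=y$ with probability $p_y\nu_y(A_t)/q(A_t)$.
\State $//$ \texttt{Resample}
\State Draw $A'_t\sim\nu_{Y_t}$ and set $\hat X^t=(P_t,A'_t)$.
\State $//$ \texttt{Act}
\State Choose $a_t$ to maximize $U^*(s_t,\cdot\,,\zero\hat X^t)$.
\EndFor
\end{algorithmic}
\caption{History Resampling (one epoch)}
\label{alg}
\end{algorithm}

Each random draw uses its own independent part of the seed. No step strictly
between $t-\ell_t$ and $t$ alters the first $t-\ell_t$ symbols, so
$P_t=\hat X^{t-\ell_t}$. Hence $\hat X^t$ is determined by
$\hat X^{t-\ell_t}$, $Y_t$ and the seed. The agent therefore stores only the
labels at the times obtained by iterating $t\mapsto t-\ell_t$. There are at
most $1+\log_2T$ of these, so the memory has $C\lambda^6B_0$ bits. It is an
event memory, and only the last line of the algorithm involves the MDP.

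\subsection{Analysis}

Write $X_{>t}=X_{t+1:T}$. The two costs of step $t$ are
\[
\kappa_t=\E\,\D(q\|\mu)\qquad\text{and}\qquad
I_t=\I(A_t;X_{>t}\mid P_t,Y_t).
\]
We bound both by the excess logarithmic loss of predicting the events from the
substitute history,
\[
G=\sum_{t=1}^T\E\bigl[-\log\bar g(X_t|\hat X^{t-1})\bigr]-\Ent(X_{1:T}).
\]

\begin{lemma}\label{lem:account}
We have $\sum_tI_t\le G$ and $\sum_t\kappa_t\le(1+\log_2T)\,G$.
\end{lemma}

\begin{proof}
The label $Y_t$ is generated from $(P_t,A_t)$, and $\hat X^t$ is generated from
$(P_t,Y_t)$, each with fresh randomness. By data processing,
\begin{align*}
I_t&=\Ent(X_{>t}|P_t,Y_t)-\Ent(X_{>t}|P_t,A_t)\\
&\le\Ent(X_{>t}|\hat X^t)-\Ent(X_{>t}|\hat X^{t-1},X_t)\\
&=\Ent(X_{>t}|\hat X^t)-\Ent(X_{>t-1}|\hat X^{t-1})+\Ent(X_t|\hat X^{t-1}).
\end{align*}
Summing over $t$ gives
\begin{equation}\label{eq:sumI}
\sum_tI_t\le\sum_t\Ent(X_t|\hat X^{t-1})-\Ent(X_{1:T}).
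\end{equation}
Let $D_t$ be the relative entropy of the law of $\hat X^t$ with respect to the
law of $t$ symbols generated by $\bar g$. Resampling preserves the law, that
is, $\hat X^t$ is distributed as $(\hat X^{t-1},X_t)$. The chain rule gives
\[
D_t-D_{t-1}=\E\bigl[-\log\bar g(X_t|\hat X^{t-1})\bigr]
-\Ent(X_t|\hat X^{t-1})\ge0.
\]
Adding these identities to \eqref{eq:sumI} yields $\sum_tI_t+D_T\le G$.
Since $P_t=\hat X^{t-\ell_t}$, the chain rule also gives
$\kappa_t=D_t-D_{t-\ell_t}$. The intervals $(t-\ell_t,t]$ of any one length are
disjoint, and there are $1+\log_2T$ lengths. Thus
$\sum_t\kappa_t\le(1+\log_2T)D_T$.
\end{proof}

Prediction error in turn controls $G$, and this closes a loop whose gain is
small. Call $f=(f_t)_{t\le T}$, with $f_t:\X^t\to\R$, a \emph{test sequence} if
changing the symbol of age $k$ changes $f_t$ by at most $N_k$. Consider the
hybrid words $X^{[\tau]}=(\hat X^\tau,X_{>\tau})$, so that $X^{[0]}=X_{1:T}$,
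and define
\[
\cE=\sup_f\ \sum_{\tau=1}^T\sum_{t=\tau}^T
\E\bigl|f_t(X^{[\tau-1]}_{1:t})-f_t(X^{[\tau]}_{1:t})\bigr|<\infty,
\]
where the supremum is over test sequences. Telescoping in $\tau$ shows that,
for every test sequence and every $h\ge0$,
\begin{equation}\label{eq:tele}
\sum_{t=1}^{T-h}\E\bigl|f_{t+h}(X_{1:t+h})-f_{t+h}(X^{[t]}_{1:t+h})\bigr|
\le\cE.
\end{equation}

\begin{lemma}\label{lem:gain}
For sufficiently small $\eta$, we have $\cE\le C\lambda^4\eta T$.
\end{lemma}

\begin{proof}
Fix $f$ and $\tau$, and condition on $(P_\tau,Y_\tau,X_{>\tau})$. The functions
$a\mapsto f_{\tau+h}(P_\tau,a,X_{\tau+1:\tau+h})$ form a block test. Under the
conditioning, $A'_\tau$ has law $\nu_{Y_\tau}$ and is independent of $A_\tau$.
Let $p$ be the conditional law of $A_\tau$. Given $(P_\tau,Y_\tau)$ alone, the
law of $A_\tau$ is $\nu_{Y_\tau}$, so $\E\,\D(p\|\nu_{Y_\tau})=I_\tau$. By
Lemmas~\ref{lem:block} and~\ref{lem:account}, and because
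$\sum_\tau\ell_\tau\le C\lambda T$,
\begin{equation}\label{eq:loop1}
\cE\le\sum_{\tau=1}^T\Bigl(C\Lambda\eta\ell_\tau
+\frac{4\kappa_\tau+I_\tau}{\Lambda}\Bigr)
\le C\Lambda\lambda\eta T+\frac{C\lambda}{\Lambda}\,G.
\end{equation}
Let $H_t$ be the true history at time $t$, including the events before the
epoch. We have $\Ent(X_{1:T})\ge\sum_t\Ent(X_t|H_{t-1})$. Using
\eqref{eq:hell} with $p'=p$, and then \textbf{(A3)}, we obtain
\begin{align*}
G&\le\sum_t\E\,\D\bigl(g(\cdot|H_{t-1})\,\big\|\,\bar g(\cdot|\hat X^{t-1})\bigr)\\
&\le C\lambda\sum_t\Bigl(\omega_t+\eta+
\E\,\TV\bigl(g(\cdot|\zero X_{1:t-1}),g(\cdot|\zero\hat X^{t-1})\bigr)\Bigr).
\end{align*}
For each mark $z$, the functions $x\mapsto g(z|\zero x)$ form a test sequence.
By \eqref{eq:omega} and \eqref{eq:tele}, it follows that
$G\le C\lambda(\lambda\eta T+\cE)$. Substituting this in \eqref{eq:loop1} gives
$\cE\le C\lambda^4\eta T+(C/\lambda)\cE$. For small $\eta$ we have
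$C/\lambda\le1/2$, and the claim follows.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
For histories $x,x'$ of the same length, let
\begin{align*}
\Gamma(x,x')&=\max_{s,a}|U^*(s,a,x)-U^*(s,a,x')|,\\
m(x,x')&=\TV(g(\cdot|x),g(\cdot|x'))
+\max_{s,a}\TV(Q_x(\cdot|s,a),Q_{x'}(\cdot|s,a)).
\end{align*}
Since $r+\gamma V^*$ lies in $[0,1/(1-\gamma)]$, the Bellman equation implies
\begin{equation}\label{eq:bellman}
\Gamma(x,x')\le\frac{m(x,x')}{1-\gamma}
+\gamma\sum_{z\in\X}g(z|x)\,\Gamma(xz,x'z).
\end{equation}
The algorithm has $\gap_t\le2\Gamma(H_t,\zero\hat X^t)$, whatever the state
$s_t$. Given $H_t$, the later events are independent of $\hat X^t$. Iterating
\eqref{eq:bellman} to the end of the epoch therefore gives
\[
\E\,\gap_t\le\frac2{1-\gamma}\Bigl(\sum_{h=0}^{T-t}\gamma^h\,
\E\,m\bigl(H_{t+h},\zero X^{[t]}_{1:t+h}\bigr)+\gamma^{T-t+1}\Bigr).
\]
Fix $h$ and sum the terms $\E\,m$ over $t$. Replacing $H_{t+h}$ by
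$\zero X_{1:t+h}$ costs at most
\[
\sum_{t\le T}\sum_{k>t}(M_k+N_k)\le C\lambda T^{1-\min\{\alpha-1,1\}}
\le C\lambda T^{\beta-\alpha}\eta T.
\]
We have $M_k\le T^{\beta-\alpha}N_k$ for $k\le T$. Hence each of the
$|\X|+|\cS|^2|\A|$ entries of the two kernels, viewed as a function of $x$
through $\zero x$, is $T^{\beta-\alpha}$ times a test sequence. By
\eqref{eq:tele}, Lemma~\ref{lem:gain} and $\eta T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\,\gap_t
\le\frac{C|\cS|^2|\A|}{(1-\gamma)^2}\,\lambda^4\,T^{\beta-\alpha}\eta.
\]
In both cases of the theorem,
$T^{\beta-\alpha}\eta\le2\eta^{(\alpha-1)/(\beta-1)}$. The bound holds in every
epoch, so \eqref{eq:gap} completes the proof. \hfill$\blacksquare$

\medskip
The quantity $\sum_t\Gamma(H_t,\zero\hat X^t)$ depends only on the events and
on the seed of the current epoch. For a given MDP, one can fix these seeds
without increasing its mean. The same bound is then attained by a deterministic
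agent.

\section{Lower Bounds}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. All instances have $\X=\cS=\{0,1\}$,
$\A=\{\pm1\}$, reward $r(s,a,s')=s'$, and
\[
Q_x(1|s,a)=\tfrac12+af(x),\qquad |f|\le\tfrac14.
\]
Larger spaces are handled by duplicating actions and leaving the extra marks
and states unused. The value $V^*$ does not depend on $s$, so
$\gap_t=|f(X_{1:t})|-a_tf(X_{1:t})$. The events consist of independent
repetitions of one period, and $f=0$ outside a query phase at the end of the
period. It suffices to bound the expected gap in one period, with the seed
fixed.

The observed states carry some information about $f$, which we control in two
ways.

\smallskip\noindent
\textbf{(F1)} The relative entropy of $\mathrm{Bernoulli}(\frac12+af)$ with
respect to a fair bit is at most $4f^2$. Observing $s_{t+1}$ therefore adds at
most $4\E f(X_{1:t})^2$ nats of information about the events.

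\noindent
\textbf{(F2)} With an event memory, $a_t$ is a function of the events and
$s_t$. Let $\zeta\in\{\pm1\}$ be determined by the events. Replacing $s_t$ in
that function by an independent fair bit changes $\E[a_t\zeta]$ by at most
$2\sup|f|$.

\subsection{Windows}

For part (1), a period consists of $n$ copies of one fair bit, followed by $2n$
zeros. Each event depends only on its predecessor, so \textbf{(A3)} holds. In
the last $n$ steps, let $f=\frac12(3n)^{-\alpha}\sum_{i\le n}(2x_i-1)$, where
$x_1,\dots,x_n$ are the first events of the period. Then \textbf{(A2)} holds
and $|f|\le1/6$. During these steps the window contains only zeros. By
\textbf{(F2)}, $\E[a_t\,\mathrm{sign}f]\le1/3$, so each of these steps has
expected gap at least $n(3n)^{-\alpha}/3$. \hfill$\blacksquare$

\medskip
Thus averaging the loss does not help windows. Averaging is, however, needed
for compression. Take a binary code of length $n$ with $\Omega(n)$ message bits
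and distance $\Omega(n)$. In the next $O(n)$ steps, let $f$ run through
Lipschitz extensions of the signed message bits, with amplitude
$\Omega(n^{1-\alpha})$. A deterministic event memory whose gap is
$o(n^{1-\alpha})$ at \emph{every} state and history must distinguish all
codewords, and so needs $\Omega(n)$ bits.

\subsection{Independent Events}

For part (2), a period consists of $n$ independent fair bits, written as
$z\in\{\pm1\}^n$, followed by $n$ zeros. Let $h_1,\dots,h_n$ be the rows of a
Hadamard matrix, and put $c_n=\frac12(2n)^{-\alpha}$. At time $n+i$ let
$f=c_n\langle h_i,z\rangle$. Then \textbf{(A2)} and \textbf{(A3)} hold, and
$|f|\le1/4$.

The actions at times $n+1,\dots,2n$ are functions of
$O=(Z_n,s_n,\dots,s_{2n})$. By \textbf{(F1)},
\[
\I(z;O)\le(B+1)\log2+4n^2c_n^2\le B+2\le n/8.
\]
The vector $\sum_ia_{n+i}h_i$ has norm $n$, so \eqref{eq:select} gives
$\E\sum_ia_{n+i}\langle h_i,z\rangle\le n^{3/2}/2$. On the other hand,
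$\langle h_i,z\rangle$ has second moment $n$ and fourth moment at most $3n^2$.
By H\"older's inequality, $\E|\langle h_i,z\rangle|\ge\sqrt{n/3}$. The total
expected gap in the period is thus at least
$(3^{-1/2}-\frac12)c_nn^{3/2}$. \hfill$\blacksquare$

\subsection{Self-Encoding Events}

For part (3), put $b=\beta-1\in(0,1)$. In this subsection and in
Appendix~\ref{app:harden}, $\lambda=\lceil\log T\rceil$.

Up to logarithmic factors, the construction works as follows. The events first
write $T^{1-b}$ records, each with $T^{b(1-b)}$ random bits. They then select
one bit of each record at random, and protect the selected bits with parity
checks. After that, the MDP may depend on any one selected bit with the largest
amplitude that \textbf{(A2)} allows. The selection comes after the records, so
the agent must store a constant fraction of all $T^{(1-b)(1+b)}$ bits. The
difficulty is to compute parity checks without violating \textbf{(A3)}.

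\paragraph{Slots}
A \emph{slot} is an interval of $2r$ steps, and its \emph{body} is its last $r$
steps. In a \emph{free} slot, the first event is a fair bit and each later
event copies its predecessor.

A \emph{computed} slot writes a prescribed function of the contents of some
earlier bodies, all of which have age at most $D$ throughout the slot. Let
$\cC_0$ and $\cC_1$ be the valid contents of those bodies for which the
prescribed bit is $0$ and $1$, respectively. Here \emph{valid} means obtained
from some choice of the free bits, with every body filled by its intended bit.
Suppose that the Hamming distance between $\cC_0$ and $\cC_1$ is at least $d$,
where $d\le D$. The slot starts with $0$. Within the slot, a $1$ is always
followed by $1$, and a $0$ is followed by $1$ with probability
\[
D^{-\beta}\bigl(d-\dist(x,\cC_1)\bigr)_+,
\]
where the distance is measured on the earlier bodies.

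Both kinds of slot satisfy \textbf{(A3)} at all histories. The latest event has
influence at most $1\le N_1$, and any other relevant event has influence at
most $D^{-\beta}$. On valid contents, a prescribed $0$ is always written
correctly. A prescribed $1$ fills the body except with probability at most
$\exp(-rdD^{-\beta})$.

Writing a bit is slow when $d$ is small. However, a few parity checks double
$d$, after which twice as many can be written in about the same time. This
gives the next lemma, which is proved in Appendix~\ref{app:harden}.

\begin{lemma}\label{lem:harden}
Let $T$ be large, and let $n,w,D$ be positive integers with $nw\le D\le T$ and
$w\ge\lambda^4D^b$. Suppose that the bodies in the last $D/2$ steps determine a
vector $z\in\{0,1\}^n$, and that valid contents giving $z$ and $z'$ differ in
at least $w\|z-z'\|_1$ positions. Then one can append at most $n/\lambda$
computed slots, of total length at most $D/2$, such that:
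\begin{enumerate}
\item[(i)] each slot writes a parity of $z$ and fails with probability at most
$T^{-3}$;
\item[(ii)] afterwards, valid contents giving different $z$ differ in at least
$nw/\lambda^3$ positions.
\end{enumerate}
\end{lemma}

\paragraph{The instance}
Set
\[
w=\lceil\lambda^4T^b\rceil,\qquad L=8\lambda^3w,\qquad
n=\lfloor T/(4L)\rfloor,\qquad w_0=\lceil\lambda^4L^b\rceil,
\]
and let $m$ be the largest power of two with $4mw_0\le L$. For large $T$,
\begin{equation}\label{eq:nm}
n\ge\frac{T^{1-b}}{C\lambda^7},\qquad
m\ge\frac{T^{b(1-b)}}{C\lambda^4},\qquad
nm\ge\frac{T^{\beta(2-\beta)}}{C\lambda^{11}}.
\end{equation}
A period has four phases.

\emph{Records.} For $i=1,\dots,n$, write $u_i\in\{0,1\}^m$ in $m$ free slots
with bodies of length $w_0$. Apply Lemma~\ref{lem:harden} to these $m$ bodies,
with parameters $(m,w_0,L)$, and pad the record with zeros to length $L$. Valid
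records with different $u_i$ then differ in at least $mw_0/\lambda^3\ge w$
positions. This phase takes $nL\le T/4$ steps.

\emph{Selection.} For each $i$, write an index $v_i\in\{1,\dots,m\}$ in
$\log_2m$ free slots with bodies of length $w$. This takes at most $nL$ steps.
Let $z_i$ be bit number $v_i$ of $u_i$.

\emph{Protection.} Changing $z_i$ requires changing $u_i$ or $v_i$, and hence
at least $w$ positions that belong to $i$. So Lemma~\ref{lem:harden} applies to
$z$ with parameters $(n,w,T)$. Append its slots and pad with zeros to time $T$.
Valid contents with different $z$ now differ in at least
$d:=nw/\lambda^3\ge T/(64\lambda^6)$ positions.

\emph{Queries.} The last $N=n\lfloor T/n\rfloor\in[T/2,T]$ events are zeros,
and each $i$ is queried at $N/n$ of these steps. Let $\cC_{i,j}$ be the set of
valid contents with $z_i=j$. When $i$ is queried, put
\[
f(x)=\tfrac12(2T)^{-\alpha}\Bigl[\bigl(d-\dist(x,\cC_{i,1})\bigr)_+
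-\bigl(d-\dist(x,\cC_{i,0})\bigr)_+\Bigr].
\]
Then \textbf{(A2)} holds. Moreover,
$|f|\le\varepsilon:=\frac12d(2T)^{-\alpha}\le\frac14$, and
$f=\varepsilon(2z_i-1)$ on valid contents.

\paragraph{Proof of Theorem~\ref{thm:lower}(3)}
Consider the ideal process in which each computed slot is conditioned to
succeed. Over one period it is within $T^{-2}$ of the real process in total
variation, and every gap lies in $[0,2\varepsilon]$. It therefore suffices to
analyze the ideal process. There, the law of a computed slot given the past
depends only on its prescribed bit.

Suppose that the agent has $B\le nm/20$ bits, and let $O_0$ be its memory and
state at the end of the last record. The indices $v$ are uniform and
independent of $(u,O_0)$. Hence
\begin{align*}
\Ent(z|O_0,v)&\ge\sum_i\Ent(z_i|O_0,v,u_{<i})
=\sum_i\frac1m\sum_{j=1}^m\Ent(u_{ij}|O_0,u_{<i})\\
&\ge\frac1m\,\Ent(u|O_0)\ge n\log2-\frac{B+1}m.
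\end{align*}
Let $O$ consist of $O_0$ and all later events and states of the period. Beyond
$v$, the later events reveal only $n/\lambda$ parities of $z$. The states are
fresh fair bits until the queries begin. If $\alpha=\beta$, then by
\textbf{(F1)} the query phase adds at most
$4N\varepsilon^2\le T^{1-2b}=o(n)$ nats. For large $T$,
\[
\I(z;O)\le\frac{B+1}m+\frac n\lambda+o(n)\le\frac n8.
\]
Let $c_i$ be the sum of the actions at the steps where $i$ is queried. Then $c$
is a function of $O$ and $\|c\|_2\le N/\sqrt n$. By \eqref{eq:select},
$\E\sum_ic_i(2z_i-1)\le N/2$. The total expected gap is thus at least
$\varepsilon N/2$.

If $\alpha<\beta$ and the agent uses an event memory, we first replace the
states by fair bits using \textbf{(F2)}. The same argument then applies with no
contribution from the query phase, and gives a total expected gap of at least
$\varepsilon N(\frac12-2\varepsilon)$.

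In both cases the average gap is at least a constant multiple of
$\varepsilon\ge T^{1-\alpha}/(C\lambda^6)$. Together with \eqref{eq:nm}, this
proves the claim. \hfill$\blacksquare$

\medskip
The proofs of parts (2) and (3) use the size of the memory only through the
inequality $\I(Z_t;X_{1:t})\le B\log2$, for each value of the seed. They
therefore also apply to noisy real-valued recurrent states that satisfy this
bottleneck constraint.

\section{Related Work}

The model, the window guarantee and the question of compression are due to
\citet{AED}. Finite windows are also near-optimal for partially observed MDPs
with stable filters \citep{KY}, and for systems driven by infinite-order noise
with exponentially decaying sensitivity \citep{LK}. \citet{SKLV} show that
short windows predict well on average when the past and the future share
bounded information. These results concern the length of a window, whereas we
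optimize over all recursive memories.

\citet{SSSM} bound the loss of a policy based on a given approximate
information state. Our results say how small such a state can be made under
decaying influence. Examples in which recursive memories outperform windows are
given by \citet{EMV} and \citet{KES}. For control driven by Hawkes processes,
\citet{BMY} and \citet{APZ} summarize the history by exponential filters, which
relies on the history entering through linear functionals. \citet{FM} determine
the recursive memory needed for prediction and generation with positive hidden
Markov sources, where the filter forgets rounding errors. Neither structure is
available under \textbf{(A2--A3)}. Predictive rate-distortion theory \citep{MC}
studies the trade-off between stored and predictive information for a given
process. We are not aware of an earlier minimax rate for memory under per-event
influence bounds.

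Our proofs adapt several existing ideas. \citet{Austin18} showed that small
dual total correlation yields a decomposition into concentrated measures, and
reduced this correlation by deleting a few coordinates; see also
\citet{Austin20}. Lemma~\ref{lem:extract} is a variational form of his
decrement argument. Lemma~\ref{lem:erase} adapts the deletion step so that only
the departure from a regular law is divided by the deletion rate. The schedule
of blocks is that of \citet{BS}, and resampling from a posterior is familiar
from distribution-preserving compression \citep{BM}. Lemma~\ref{lem:account} is
in the spirit of the relation between dissipation and nonpredictive information
found by \citet{SSBC}. The selection phase of the lower bound is a direct sum
of index problems from one-way communication complexity \citep{KNR}. The main
new steps are the closed loop of Lemmas~\ref{lem:block}--\ref{lem:gain}, and
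the embedding of the index problems in a process that satisfies \textbf{(A3)}.

\section{Outlook}

Decaying influence alone makes the history of external events compressible, and
Theorem~\ref{thm:main} gives the optimal exponent. The result concerns the
existence of representations. Algorithm~\ref{alg} uses the exact law of the
events, and its update maps may be exponentially large tables. We make no claim
about the data or the computation needed to learn them.

Two narrower questions remain. Our hard instances have kernels that are
periodic in time. They become time-homogeneous if the phase is attached to each
mark, but the set of marks then grows with $1/\epsilon$. We do not know the
exponent for time-homogeneous kernels with a fixed set of marks. The case
$\beta>\max\{\alpha,\alpha_*\}$ is also open. There we expect the lower bound
$\max\{2/(2\alpha-1),\,\beta(2-\beta)/(\alpha-1)\}$ from
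Theorem~\ref{thm:lower} to be the correct exponent for event memories.

\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $K$ be the least power of two with
$K\ge\max\{\eta^{-2/(2b+1)},\eta^{-1/(2b)}\}$. In terms of $b$,
\[
\theta(\beta)=\max\Bigl\{\frac2{2b+1},\ \frac{1-b^2}b\Bigr\}\ge\frac1{2b},
\]
where the first term suffices for $b\ge1/2$ and the second for $b\le1/2$. Hence
$K\le2B_0$. If $\ell\le K$, the lemma holds with point masses $\nu_y$ and
$e_y=0$. Assume from now on that $\ell>K$.

\subsection{Cells}

The positions of depth at most $K$ form the \emph{head}. Put
\[
L(k)=\min\{\eta^2k^{1+2b},\ \eta k^{2b},\ k\},
\]
which is at least $1$ for $k\ge K$. For each power of two $k$ with
$K\le k<\ell$, divide the depths in $(k,2k]$ into intervals called
\emph{cells}. Their common length $L_k$ is the largest power of two not
exceeding $L(k)$. For a cell $c$, regarded as a set of depths, let
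$\omega(c)=\sum_{j\in c}\omega_j$. Define
\[
W=\sum_c\omega(c),\qquad \sigma^2=\sum_c\omega(c)^2,\qquad
\sigma_h^2=\sum_c\Bigl(\sum_{j\in c}N_{j+h}\Bigr)^2.
\]
We need three estimates. First, Minkowski's inequality and the definition of
$L(k)$ give, with sums over the powers of two $k$ above,
\begin{equation}\label{eq:sigma}
\sigma\le\sum_{h\ge0}\sigma_h\le\sum_k\sqrt{kL_k}\,\omega_k\le C\eta\ell,
\qquad
\sigma^2\le\sum_kkL_k\omega_k^2\le C\eta\ell.
\end{equation}
Second, $kL(k)^{-\bar b}$ is a maximum of power functions of $k$, so on $[K,T]$
it is largest at an endpoint. At $K$ it is at most $K$. If $b\le1$, then
$L(T)\ge T^b$, and the value at $T$ is at most $T^{1-b^2}\le2B_0$. If $b>1$,
then $L(T)=T$, and the value at $T$ is $1$. Consequently,
\begin{equation}\label{eq:cells}
\sum_c|c|^{1-\bar b}=\sum_kkL_k^{-\bar b}\le C\lambda B_0.
\end{equation}
Third, by \eqref{eq:omega} and $K^{b+1/2}\ge1/\eta$,
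\begin{equation}\label{eq:W}
W\le C\lambda T^{1-\bar b}\le C\lambda B_0,\qquad
\frac W{\eta\ell}\le\frac{CK^{-b}}\eta\le C\sqrt K\le CB_0.
\end{equation}

\subsection{Extracting a Concentrated Component}

For a law $\rho$ of a finite-valued tuple $\xi=(\xi_1,\dots,\xi_{n+1})$, define
\[
\Delta(\rho)=\Ent(\xi)-\sum_{i\le n}\Ent(\xi_i|\xi_{-i}),
\]
where $\xi_{-i}$ denotes all coordinates except the $i$-th. This is the dual
total correlation, except that the last coordinate, which will be the head, is
left out of the sum. By the chain rule,
\begin{equation}\label{eq:dtc}
\Delta(\rho)=\Ent(\xi_{n+1}|\xi_{\le n})+\sum_{i<j\le n+1}
\I\bigl(\xi_i;\xi_j\mid\xi_{\{1,\dots,j-1\}\setminus\{i\}}\bigr)\ge0.
\end{equation}

\begin{lemma}\label{lem:extract}
There is a law $\nu\le2e^{4\Delta(\rho)+2}\rho$ with the following property.
Suppose that changing $\xi_i$ changes $F(\xi)$ by at most $c_i$ for each
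$i\le n$, and put $V=\sum_{i\le n}c_i^2$. Then, for every law $p$,
\[
\Var_\nu F\le V\qquad\text{and}\qquad
\E_pF-\E_\nu F\le2\sqrt{V\,(1+\D(p\|\nu))},
\]
the second bound being read as infinite when $\D(p\|\nu)=\infty$.
\end{lemma}

\begin{proof}
Let $\nu_0$ minimize $\Psi(\nu')=\Delta(\nu')+\frac12\D(\nu'\|\rho)$. Comparing
with $\rho$ and using \eqref{eq:dtc} gives $\D(\nu_0\|\rho)\le2\Delta(\rho)$.

For $\nu'\ll\nu_0$, let
$\D_i(\nu')=\E_{\nu'}\log\bigl(\nu'(\xi_i|\xi_{-i})/\nu_0(\xi_i|\xi_{-i})\bigr)$.
Expanding the entropies gives
\[
\Psi(\nu')=\E_{\nu'}\psi+\sum_{i\le n}\D_i(\nu')-\tfrac12\D(\nu'\|\nu_0),
\]
where
$\psi=-\log\nu_0+\sum_{i\le n}\log\nu_0(\xi_i|\xi_{-i})+\frac12\log(\nu_0/\rho)$.
The divergences are of second order in $\nu'-\nu_0$, so minimality forces
$\psi$ to be constant on the support of $\nu_0$. Using minimality again,
\begin{equation}\label{eq:at}
\D(\nu'\|\nu_0)\le2\sum_{i\le n}\D_i(\nu')\qquad\text{for all }\nu'\ll\nu_0.
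\end{equation}
Take $\nu'\propto e^{uF}\nu_0$. Given $\xi_{-i}$, this is an exponential tilt
by a variable whose range has length at most $c_i$, so
$\D_i(\nu')\le u^2c_i^2/8$. With
$\phi(u)=\log\E_{\nu_0}e^{u(F-\E_{\nu_0}F)}$, inequality \eqref{eq:at} becomes
$u\phi'(u)-\phi(u)\le u^2V/4$. Integrating $(\phi(u)/u)'\le V/4$ from $0$ gives
$\phi(u)\le u^2V/4$ for all real $u$. In particular, $\Var_{\nu_0}F\le V/2$.

We have $\E_{\nu_0}(\log(\nu_0/\rho))_+\le\D(\nu_0\|\rho)+1\le2\Delta(\rho)+1$.
By Markov's inequality, the set where $\log(\nu_0/\rho)\le4\Delta(\rho)+2$ has
$\nu_0$-probability at least $1/2$. Let $\nu$ be $\nu_0$ conditioned on this
set. Then the density bound holds and $\nu\le2\nu_0$. It follows that
$\Var_\nu F\le V$ and $\D(p\|\nu_0)\le\D(p\|\nu)+\log2$. Apply \eqref{eq:dv},
with reference law $\nu_0$ and $v=V/2$, once to $p$ and once to $\nu$.
\end{proof}

\subsection{Erasing Cells}

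For a set $J$ of cells, put $\omega(J)=\sum_{c\in J}\omega(c)$. For a law
$\rho$ on $\X^\ell$, let $\Delta_J(\rho)$ be the value of $\Delta$ for the
tuple formed by the cells outside $J$, in chronological order, followed by the
head.

\begin{lemma}\label{lem:erase}
For every law $\rho$ on $\X^\ell$ and every $\delta\in(0,1)$, there is a set
$J$ of cells with
\[
\omega(J)\le2\delta W\qquad\text{and}\qquad
\Delta_J(\rho)\le C\lambda^3B_0+\frac{C\lambda}\delta\,\D(\rho\|\mu).
\]
\end{lemma}

\begin{proof}
Let $x\sim\rho$. Let $\xi_1,\dots,\xi_n$ be its cells in chronological order,
and let $\xi_{n+1}$ be its head. Put each cell in $J$ independently with
probability $u$, and let $S_j$ be the set of cells before $j$ that are not in
$J$. Define the polynomial
\[
\varphi(u)=\sum_{j\le n+1}\E_J\,\Ent(\xi_j|\xi_{S_j}).
\]
Differentiating in the erasure probability of one cell at a time gives
\[
\varphi'(u)=\sum_{i<j\le n+1}\E_J\,
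\I\bigl(\xi_i;\xi_j\mid\xi_{S_j\setminus\{i\}}\bigr).
\]
Formula \eqref{eq:dtc} for $\Delta_J$ contains only those terms of this sum for
which neither $i$ nor $j$ is erased. Thus
\begin{equation}\label{eq:russo}
\E_J\Delta_J(\rho)\le K\log|\X|+\varphi'(u).
\end{equation}

We next bound $\varphi(\delta)-\varphi(0)$. For a position $i$, let
$x^\circ_{<i}$ be obtained from $x_{<i}$ by writing zeros in the erased cells
that precede the cell (or head) containing $i$. The product of
$\mu_i(x_i|x^\circ_{<i})$ over the positions of $\xi_j$ is a conditional law
for $\xi_j$ given $\xi_{S_j}$. Entropy is at most cross entropy, and
$\varphi(0)=\Ent(x)$. Writing $\rho_i$ for the conditional laws of $\rho$, we
get from \eqref{eq:hell} that
\begin{align*}
\varphi(\delta)-\varphi(0)
&\le\sum_i\E\,\D\bigl(\rho_i(\cdot|x_{<i})\,\big\|\,\mu_i(\cdot|x^\circ_{<i})\bigr)\\
&\le C\lambda\Bigl(\D(\rho\|\mu)+
\sum_i\E\,\TV\bigl(\mu_i(\cdot|x_{<i}),\mu_i(\cdot|x^\circ_{<i})\bigr)\Bigr).
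\end{align*}
If $i$ is the $k$-th position of its cell or of the head, then regularity of
$\mu$ bounds the last expectation by $\delta\omega_k$. By \eqref{eq:omega},
\eqref{eq:cells} and $K\le2B_0$, these terms sum to at most
$C\delta\lambda^2B_0$. The mean value theorem now gives $u\le\delta$ with
$\varphi'(u)\le C\lambda^3B_0+C\lambda\D(\rho\|\mu)/\delta$.

For this $u$ we have \eqref{eq:russo} and $\E_J\,\omega(J)\le\delta W$. Two
nonnegative random variables are, for some outcome, both at most twice their
means. Such an outcome is the required $J$.
\end{proof}

\subsection{Constructing the Mixture}

Divide the support of $q$ into slices according to the integer
\[
\kappa(x)=\bigl\lfloor(\log(q(x)/\mu(x))-1)_+\bigr\rfloor.
\]
The inequality $y(\log y-1)_+\le y\log y-y+1$ shows that
$\E_q\kappa\le\D(q\|\mu)$. Since $\mu\ge(\eta/|\X|)^\ell$, the number $n_0$ of
slices is at most $C\lambda T$.

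Fix the slice with value $\kappa$, and start with the restriction of $q$ to it.
We subtract components for as long as the remaining mass is at least
$\eta/n_0$. Let $\rho$ be the normalized remainder. Then
$\rho\le e^{\kappa+2}(n_0/\eta)\mu$, so $\D(\rho\|\mu)\le\kappa+C\lambda$. Put
\[
\delta=\frac{\eta\ell+\kappa/\Lambda}W.
\]
If $\delta<1$, take $J$ from Lemma~\ref{lem:erase}. Otherwise, let $J$ contain
all cells, in which case $\Delta_J(\rho)\le K\log|\X|$. In both cases
\eqref{eq:W} gives
\[
\omega(J)\le2\eta\ell+\frac{2\kappa}\Lambda,\qquad
\Delta_J(\rho)\le C\lambda^3B_0
+C\lambda\Bigl(\Lambda W+\frac{\lambda W}{\eta\ell}\Bigr)
\le\bar\Delta:=C\lambda^5B_0.
\]
Apply Lemma~\ref{lem:extract} to the unerased cells and the head. Extend the
resulting law to $\X^\ell$ using the conditional law of the erased cells under
$\rho$. This gives a law $\nu\le2e^{4\bar\Delta+2}\rho$. We may therefore
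subtract $p_*\nu$ from the remainder, where
$p_*=\eta e^{-4\bar\Delta-2}/(2n_0)$.

Over all slices, the procedure stops after at most
$1/p_*\le\exp(C\lambda^5B_0)$ steps. The mass left over is at most $\eta$, and
we make it one final component. For that component, \eqref{eq:block} holds with
$e_y=\sum_{j\le\ell}\omega_j\le C\ell$.

Now consider an extracted component $\nu$, with erased set $J$, and a block
test $f$. Let $x^J$ be $x$ with zeros in the cells of $J$, and put
$F(x)=\E_{x'\sim\nu}\,d_f(x^J,x'^J)$. By the triangle inequality,
\[
\E_{p\otimes\nu}\,d_f\le2\omega(J)+\E_pF.
\]
The variance bound of Lemma~\ref{lem:extract}, applied to each
$x\mapsto f_h(x^J)$, gives $\E_\nu F\le\sqrt2\sum_h\sigma_h$. Changing a cell
$c$ changes $F$ by at most $\omega(c)$, and passing to marginals does not
increase relative entropy. The second bound of that lemma thus gives
\[
\E_pF-\E_\nu F\le2\sigma\sqrt{1+\D(p\|\nu)}
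\le2\sigma+\Lambda\sigma^2+\frac{\D(p\|\nu)}\Lambda.
\]
By \eqref{eq:sigma}, inequality \eqref{eq:block} holds with
$e_y=C\Lambda\eta\ell+4\kappa/\Lambda$. Each extracted component lies in a
single slice, so
\[
\sum_yp_ye_y\le C\Lambda\eta\ell+\frac4\Lambda\,\E_q\kappa
\le C\Lambda\eta\ell+\frac4\Lambda\,\D(q\|\mu).
\]
This proves Lemma~\ref{lem:block}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:harden}}\label{app:harden}

We run one stage for each power of two $k=1,2,4,\dots$ with $k<n/\lambda^3$.
Before stage $k$, valid contents with different $z$ will differ in at least
$kw$ positions. For $k=1$ this follows from the hypothesis.

Choose $n_k=32k\lambda$ parities of $z$ independently and uniformly. A fixed
nonzero difference $z\oplus z'$ flips each of them independently with
probability $1/2$. By Hoeffding's inequality, it flips fewer than $n_k/4$ of
them with probability at most $e^{-n_k/8}=e^{-4k\lambda}$. There are at most
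$n^{2k}\le e^{2k\lambda}$ nonzero differences of weight at most $2k$. We can
therefore fix the parities so that each such difference flips at least
$n_k/4\ge2k$ of them.

Write these parities in computed slots that read the original bodies and those
of the earlier stages. Use $d=kw\le D$ and bodies of length
\[
r_k=w+\bigl\lceil3\lambda D^\beta/(kw)\bigr\rceil.
\]
Each slot fails with probability at most $e^{-3\lambda}\le T^{-3}$. If
$\|z-z'\|_1>2k$, the original bodies already differ in $2kw$ positions. If
$0<\|z-z'\|_1\le2k$, the new bodies do. This establishes the invariant for
$2k$. When the stages end, the distance is at least $nw/\lambda^3$.

For large $T$, the number of slots is
$\sum_kn_k\le64n/\lambda^2\le n/\lambda$. There are at most $2\lambda$ stages,
so the total length is
\[
\sum_k2n_kr_k\le\frac{4wn}\lambda+2\lambda\cdot\frac{192\lambda^2D^\beta}w
\le\frac{388D}\lambda\le\frac D2.
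\]
In particular, every body that is read has age at most $D$, as the definition
of a computed slot requires. \hfill$\blacksquare$

\end{document}
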